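# Hermitization of Random Matrices: a proof by contour integration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feinberg and Zee expressed the Green's function and the mean eigenvalue density of a non-Hermitian random matrix in terms of an auxiliary Hermitian ensemble. We give a short proof of their formulas, understood as distributional limits, for every finite $N$ and every probability distribution. It rests on one differentiation and one contour integral, and uses no determinant, logarithmic potential or moment condition. For ensembles obeying an integration by parts rule with a uniformly bounded first moment, the same differentiation shows that the regulator can be removed uniformly in $N$. For these ensembles, whenever the Hermitian problem has a large $N$ limit, that limit determines the limiting mean density.

## 1 Introduction

The eigenvalues of a non-Hermitian random matrix $\phi$ spread over the complex plane, as Ginibre found in the Gaussian case [1]. The resolvent of $\phi$ is therefore singular just where one wants to evaluate it. The remedy, which goes back to Girko [2] and to Sommers et al. [3], is to pass to a Hermitian problem. Feinberg and Zee [4] made this into a general method (see also [5]). They attached to $\phi$ the matrix

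$$
H(z)=\begin{pmatrix}0&\phi-z\\ \phi^\dagger-z^*&0\end{pmatrix},
\tag{1.1}
$$

and recovered the Green's function and eigenvalue density of $\phi$ from averaged spectral data of $H$. Their main result is asserted for every matrix size and every distribution, and we prove it here in that generality.

The standard proof is that of Bordenave and Chafaï [7, Lemma 4.19], in the tradition of Brown [6]. It links eigenvalues to singular values through the determinant and regularizes the logarithm of that determinant. It then identifies the derivatives by Jacobi's formula, removes the regulator by monotone convergence, and takes a distributional Laplacian. For one fixed matrix this is not long. For an arbitrary ensemble more is needed, because the averaged logarithm can be infinite (see the Appendix). Convergence of the Green's function, as a function, takes a further argument.

A second route uses Rogers' identity [9], which has a counterpart in free probability [10]. It says that the regularized density is the mean density of $\phi+sXY^{-1}$, with $X,Y$ independent Gaussian matrices. Its proof uses the invariance of $XY^{-1}$ under matrix Möbius transformations and the integrability of $Y^{-1}$.

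Neither construction is necessary. For a $1\times1$ matrix $\phi=0$, the method replaces $1/z$ by $z^*/(|z|^2+s^2)$, and

$$
\frac1\pi\frac{\partial}{\partial z^*}\,\frac{z^*}{|z|^2+s^2}=\frac{s^2}{\pi(|z|^2+s^2)^2}.
$$

The right side is nonnegative. Its mass in any disk around the origin is a contour integral, which tends to the residue of $1/z$ as $s\to0$. So it tends to a delta function, and we never had to go near the pole. The same two observations work for every matrix. Since they produce probability densities, the ensemble average then costs nothing.

The positivity formula (3.2) below is known from the theory of the Brown measure [8], and counting eigenvalues by a contour integral of the resolvent is classical. Our contribution is to observe that these two facts suffice.

Section 2 fixes the notation and states the theorem, and Section 3 proves it. Sections 4 and 5 are a supplement on the large $N$ limit, with examples. The recipe for spectral boundaries and the discussion of hopping models in [4] are separate matters, which we do not treat.

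## 2 Basic Formalism

Let $\phi$ be a random $N\times N$ complex matrix with eigenvalues $\lambda_1,\dots,\lambda_N$, counted with algebraic multiplicity. We write $\langle\cdots\rangle$ for the average, $\operatorname{tr}=N^{-1}\operatorname{Tr}$, and $\|\cdot\|$ for the operator norm. For $z=x+iy$ we put $\partial=\frac12(\partial_x-i\partial_y)$, $\partial^*=\frac12(\partial_x+i\partial_y)$ and $d^2z=dx\,dy$. The objects to be determined are

$$
\rho=\Big\langle\frac1N\sum_k\delta_{\lambda_k}\Big\rangle,
\qquad
G(z)=\Big\langle\operatorname{tr}\frac1{z-\phi}\Big\rangle=\int\frac{\rho(dw)}{z-w}.
\tag{2.1}
$$

Since $1/z$ is locally integrable, so is $G$, which is defined for almost every $z$.

For $s>0$ set

$$
A=z-\phi,\qquad R=(A^\dagger A+s^2)^{-1},\qquad R'=(AA^\dagger+s^2)^{-1},\qquad Q=RA^\dagger=A^\dagger R'.
$$

Block multiplication shows that

$$
\frac1{is-H}=\begin{pmatrix}-isR'&Q^\dagger\\ Q&-isR\end{pmatrix},
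\qquad
AQ=1-s^2R'.
\tag{2.2}
$$

The singular value decomposition of $A$ gives $\|R\|,\|R'\|\le s^{-2}$, $\|Q\|\le1/(2s)$ and $\operatorname{tr}R=\operatorname{tr}R'$. We put

$$
g_s=\operatorname{tr}Q,\qquad m_s=s\operatorname{tr}R .
$$

The Hermitian ensemble supplies three quantities:

- the averaged trace of the lower left block of (2.2), $G_s(z)=\langle g_s\rangle$;
- the averaged full trace, $\mathcal G(is;z)=\big\langle\frac1{2N}\operatorname{Tr}(is-H)^{-1}\big\rangle=-i\langle m_s\rangle$;
- the mean fraction $\Omega(\mu;z)$ of eigenvalues of $H(z)$ that are at most $\mu$.

Every derivative of $(is-H)^{-1}$ in $s$, $z$ or $\phi$ is a sum of products of this resolvent and constant matrices. It is therefore bounded independently of $\phi$, and we may differentiate under the average.

**Hermitization theorem** ([4], Eqs. (3.5), (3.12) and (3.17)). *Let $N$ be finite and let the distribution of $\phi$ be arbitrary. Then $\rho_s=\pi^{-1}\partial^*G_s$ is a probability density, and as $s\to0$,*

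$$
\rho_s\to\rho\quad\text{weakly},
\tag{2.3}
$$

$$
G_s\to G\quad\text{in }L^1\text{ on compact sets}.
\tag{2.4}
$$

*Moreover,*

$$
\rho=-\frac{2i}{\pi}\int_0^\infty ds\;\partial\partial^*\mathcal G(is;z)
=-\frac4\pi\int_0^\infty\frac{d\mu}{\mu}\;\partial\partial^*\Omega(\mu;z).
\tag{2.5}
$$

*In (2.5) the integrands are tested against a smooth compactly supported function of $z$, and the resulting integrals converge as improper integrals at each end.*

The regulator is removed after averaging, as it must be if one is to work with the averaged Hermitian problem.

## 3 Hermitization by Contour Integration

### 3.1 The density

Fix one matrix $\phi$. Differentiating $(A^\dagger A+s^2)Q=A^\dagger$ at fixed $s$, and using $1-AQ=s^2R'$, we get

$$
dQ=s^2R\,(dA^\dagger)\,R'-Q\,(dA)\,Q .
\tag{3.1}
$$

Now $\partial^*A=0$ and $\partial^*A^\dagger=1$. The trace of a product of two positive matrices is positive, so

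$$
p_s:=\frac1\pi\partial^*g_s=\frac{s^2}{\pi}\operatorname{tr}RR',
\qquad 0\le p_s\le\frac1{\pi s^2}.
\tag{3.2}
$$

If $z$ is not an eigenvalue, (2.2) gives $Q-A^{-1}=-s^2A^{-1}R'$. Since $\|R'\|\le\|A^{-1}\|^2$,

$$
\Big|\,g_s(z)-\frac1N\sum_k\frac1{z-\lambda_k}\Big|\le s^2\|A^{-1}\|^3 .
\tag{3.3}
$$

Let $D$ be a disk of radius $r$ with $n_D$ eigenvalues inside and none on its boundary. Green's formula says that $\int_Dp_s\,d^2z=\frac1{2\pi i}\oint_{\partial D}g_s\,dz$. Hence (3.3) and the residue theorem give

$$
\boxed{\;\Big|\int_Dp_s\,d^2z-\frac{n_D}{N}\Big|\le r\,s^2\max_{z\in\partial D}\|(z-\phi)^{-1}\|^3 .\;}
\tag{3.4}
$$

We use this inequality twice. First take $D$ centered at the origin and let $r\to\infty$. The right side is $O(r^{-2})$, so $p_s$ is a probability density.

Next take small disjoint disks around the distinct eigenvalues and let $s\to0$. The mass of $p_s$ in each disk tends to $n_D/N$. These limits add up to one, so the mass outside the disks tends to zero. As the disks are arbitrarily small,

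$$
\int f\,p_s\,d^2z\;\longrightarrow\;\frac1N\sum_kf(\lambda_k)
$$

for every bounded continuous $f$. The left side is bounded by $\sup|f|$, whatever $\phi$ is. We may therefore average, and since $\rho_s=\langle p_s\rangle$, this proves (2.3).

The other assertions follow from (2.3) by calculus.

### 3.2 The Green's function

By (3.3), $g_s(z)=O(1/|z|)$ at infinity. The boundary term in the Cauchy–Pompeiu formula on a large disk thus tends to zero, leaving

$$
g_s(z)=\int\frac{p_s(w)}{z-w}\,d^2w,
\qquad
G_s(z)=\int\frac{\rho_s(w)}{z-w}\,d^2w .
\tag{3.5}
$$

For $\epsilon>0$ split the kernel as

$$
\frac1z=\frac{z^*}{|z|^2+\epsilon^2}+\frac{\epsilon^2}{z(|z|^2+\epsilon^2)} .
\tag{3.6}
$$

The first term is continuous and bounded by $1/(2\epsilon)$. By (2.3), its contribution to $G_s-G$ tends to zero pointwise and boundedly. The second term has $L^1$ norm $\pi^2\epsilon$. So for every compact $K$,

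$$
\limsup_{s\to0}\int_K|G_s-G|\,d^2z\le2\pi^2\epsilon .
$$

Letting $\epsilon\to0$ proves (2.4).

### 3.3 The two integral formulas

From $\partial_sR=-2sR^2$ and $\partial R=-RA^\dagger R$ we obtain

$$
\partial_sg_s=-2s\operatorname{tr}R^2A^\dagger=2\,\partial m_s .
$$

Apply $\partial^*/\pi$, average, and integrate from $s$ to $S$. The result is

$$
\rho_s-\rho_S=-\frac2\pi\int_s^Sdt\;\partial\partial^*\langle m_t\rangle
=-\frac{2i}\pi\int_s^Sdt\;\partial\partial^*\mathcal G(it;z).
\tag{3.7}
$$

Here $\rho_s\to\rho$ as $s\to0$, and $0\le\rho_S\le1/(\pi S^2)\to0$ as $S\to\infty$. This proves the first formula in (2.5).

The second formula is the same one with a sharp cutoff. The eigenvalues of $H$ are $\pm\sigma_k$, where $\sigma_k$ are the singular values of $A$. For $\mu>0$, the mean fraction of the $\sigma_k$ that are at most $\mu$ is thus $2\Omega(\mu;z)-1$. Consequently

$$
\langle m_t\rangle=\Big\langle\frac1N\sum_k\frac{t}{t^2+\sigma_k^2}\Big\rangle
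=\int_0^\infty(2\Omega-1)\,\frac{2t\mu}{(t^2+\mu^2)^2}\,d\mu .
$$

For a test function $f$ put $\Omega_f(\mu)=\int\Omega(\mu;z)\,\partial\partial^*f\,d^2z$. Insert the last display in (3.7). The constant $-1$ is killed by $\partial\partial^*$, and integration over $t$ gives

$$
\begin{aligned}
-\frac\pi4\int f\,(\rho_s-\rho_S)\,d^2z
&=\int_0^\infty\Omega_f(\mu)\Big[\frac\mu{\mu^2+s^2}-\frac\mu{\mu^2+S^2}\Big]d\mu\\
&=\int_s^S\Omega_f(\mu)\frac{d\mu}\mu+\int_0^\infty k(u)\big[\Omega_f(su)-\Omega_f(Su)\big]du ,
\end{aligned}
\tag{3.8}
$$

where $k(u)=u/(1+u^2)-\theta(u-1)/u$ and $\theta$ is the step function.

The function $k$ is integrable, and the substitution $u\to1/u$ shows that $\int_0^\infty k\,du=0$. Since $\Omega$ is monotone in $\mu$ with values in $[0,1]$, the function $\Omega_f$ is bounded and has limits at $0+$ and at $\infty$. By dominated convergence, the two parts of the last integral in (3.8) tend to zero as $s\to0$ and $S\to\infty$, respectively. This proves the second formula in (2.5) and completes the proof of the theorem. $\square$

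## 4 The Large $N$ Limit

In applications one lets $N\to\infty$ first and $s\to0$ afterwards. A standard example [7, 11] shows that this needs a hypothesis. The nilpotent shift matrix has all its eigenvalues at the origin, while the cyclic shift has them on the unit circle. Yet their matrices $H$ differ by rank two, so their functions $\Omega$ differ by at most $1/N$.

For particular ensembles the exchange of limits has been justified by a comparison of singular value diffusions [11], by least singular value estimates [7, 12], by a complex Gaussian rotation [13], and by moments of the determinant [14]. Those works also control the random empirical measure. For the mean density, which is the object of [4], formula (3.1) gives a short argument. The idea that an integration by parts rule prevents spectral concentration comes from free probability [15, 16].

Write $D_EF=\frac{d}{dt}F(\phi+tE)\big|_{t=0}$ for Hermitian $E$. **Assume** that there is a random Hermitian matrix $J$ such that

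$$
\langle D_EF\rangle=N\big\langle\operatorname{Tr}(JE)\,F\big\rangle,
\qquad
\big\langle\operatorname{tr}|J|\big\rangle\le\kappa ,
\tag{4.1}
$$

for all Hermitian $E$ and all bounded smooth $F(\phi)$ with bounded first derivatives. Here $|J|=(J^2)^{1/2}$.

Extend $D_E$ to all matrices $E$ by complex linearity. Then (4.1) remains true, and $D_EA=D_EA^\dagger=-E$. For the matrix unit $E=e_{ij}$, (3.1) reads

$$
D_EQ_{ij}=Q_{ii}Q_{jj}-s^2R_{ii}R'_{jj}.
$$

Take $F=Q_{ij}$ in (4.1), sum over $i,j$, and divide by $N^2$. We obtain the exact loop equation

$$
\langle m_s^2\rangle=\langle g_s^2\rangle-\langle\operatorname{tr}JQ\rangle .
\tag{4.2}
$$

Since $|g_s|\le\|Q\|\le1/(2s)$, the right side has modulus at most $(\langle|g_s|\rangle+\kappa)/(2s)$.

Let $K$ be a compact set of area $|K|$. Because $p_s$ is a probability density, (3.5) and (3.6) with $\epsilon=1$ give $\int_K|g_s|\,d^2z\le\pi^2+|K|/2$ for every $\phi$. Hence

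$$
\int_K\langle m_s\rangle^2\,d^2z\le\frac{C}{2s},
\qquad C=\pi^2+\Big(\kappa+\frac12\Big)|K| .
$$

Now let $f$ be a test function supported in $K$. Use (3.7) on the interval $(0,s)$, and apply the Cauchy–Schwarz inequality in $z$. As $\int_0^s(2t)^{-1/2}dt=\sqrt{2s}$,

$$
\Big|\int f\,d\rho-\int f\rho_s\,d^2z\Big|\le\frac2\pi\,\|\partial\partial^*f\|_{L^2}\,\sqrt{2Cs}\,.
\tag{4.3}
$$

The dimension $N$ enters this bound only through $\kappa$.

Consider a sequence of ensembles obeying (4.1) with a common $\kappa$. Suppose also that, for almost every $z$, the mean spectral distribution of $H(z)$ converges weakly as $N\to\infty$. By (3.7) and (4.3), $\int f\,d\rho$ differs from

$$
-\frac{2i}\pi\int_s^Sdt\int\mathcal G(it;z)\,\partial\partial^*f\,d^2z
$$

by $O(s^{1/2}+S^{-2})$, uniformly in $N$. For fixed $s,S$ this expression converges as $N\to\infty$, by dominated convergence, since $|\mathcal G(it;z)|\le1/t$. Therefore $\int f\,d\rho$ converges as well, and its limit obeys the first formula in (2.5). The comparison (3.8) applies unchanged to the limiting spectral distribution and gives the second.

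We have shown the following. *If (4.1) holds with $\kappa$ independent of $N$, and the mean spectral distribution of $H(z)$ converges weakly for almost every $z$, then $\rho$ converges vaguely. Its limit is given by (2.5), evaluated with the limiting $\mathcal G$ or $\Omega$.*

If $G_s(z)$ also converges for every $s$ and almost every $z$, then (4.3) shows that the limiting density equals $\lim_{s\to0}\pi^{-1}\partial^*\lim_{N\to\infty}G_s$, in the sense of distributions.

## 5 Examples

In the first two examples we verify (4.1), and hence (4.3). The matrix $h_0$ is an arbitrary deterministic complex matrix, with no restriction on its norm.

### 5.1 Deterministic plus Hermitian Gaussian

Let $\phi=h_0+M$, where $M$ is Hermitian with density proportional to $e^{-\frac N2\operatorname{Tr}M^2}$. Integration by parts gives (4.1) with $J=M$. Since $\langle\operatorname{tr}M^2\rangle=1$, we can take $\kappa=1$.

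### 5.2 Deterministic plus complex, Gaussian or not

Let $\phi=h_0+X$, where $X$ is complex with density proportional to $e^{-N\operatorname{Tr}V(W)}$ and $W=X^\dagger X$. Here $V$ is a fixed nonconstant real polynomial with positive leading coefficient. Integration by parts gives

$$
J=XV'(W)+V'(W)X^\dagger .
$$

Rescaling $X$ in the normalization integral gives $\langle\operatorname{tr}WV'(W)\rangle=1$. There is a constant $c_V$ such that $\sqrt x\,|V'(x)|\le xV'(x)+c_V$ for all $x\ge0$. The triangle inequality for the trace norm then shows that $\kappa=2(1+c_V)$ works for every $N$.

### 5.3 Ginibre's ensemble

Take $h_0=0$ and $V(x)=x$ above. We quote the solution of the Hermitian problem [7, Section 4.6]. As $N\to\infty$ at fixed $s>0$ and $z$,

$$
\langle m_s\rangle\to v-s,\qquad G_s\to\frac{z^*}{|z|^2+v^2},
$$

where $v>s$ solves $(v-s)(|z|^2+v^2)=v$.

This equation implies that $|z|^2+v^2>1$ and $v\le s+1/v$. So $v$ stays bounded as $s\to0$, and every limit point satisfies $v(|z|^2+v^2-1)=0$. It follows that $|z|^2+v^2\to\max(1,|z|^2)$.

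The limiting Green's function therefore tends boundedly to $z^*/\max(1,|z|^2)$. Applying $\partial^*/\pi$ gives the density $1/\pi$ on the unit disk and zero outside. By (4.3), this is the large $N$ limit of the mean eigenvalue density.

## Appendix: A $2\times2$ Jordan block

Let $\phi=\begin{pmatrix}0&t\\0&0\end{pmatrix}$, with $t\ge1$ random, and put $r=|z|$. A direct calculation gives

$$
\det(A^\dagger A+s^2)=(r^2+s^2)^2+s^2t^2,
\qquad
g_s=\frac{z^*(r^2+s^2)}{(r^2+s^2)^2+s^2t^2}.
$$

If $\langle\log t\rangle=\infty$, the averaged regularized logarithmic potential is infinite for every $z$ and every $s>0$. Nor can one remove the regulator by dominating $g_s$ with $\|A^{-1}\|$, since $\|A^{-1}\|\ge t/r^2$ is not locally integrable.

The contour argument meets neither obstacle. The mass of $p_s$ in the disk of radius $r$ about the origin is

$$
\frac{r^2(r^2+s^2)}{(r^2+s^2)^2+s^2t^2}.
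$$

It lies between $0$ and $1$, and tends to $1$ as $s\to0$ for each $t$. Thus $\rho_s\to\delta_0$ for every distribution of $t$.
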